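\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Sn}{\sum_{n=1}^{\infty}}
\newcommand{\Proof}{\noindent{\bf\underline{Proof}.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}

\title{A short justification of the linear algorithm for the identification of a weakly singular relaxation kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf\underline{Abstract}:}
We study the heat equation with a weakly singular memory kernel. The main result of Avdonin and Pandolfi (2016) is that two measurements of the boundary flux determine the kernel through a \emph{linear deconvolution problem}. We give a short proof of this result under weaker hypotheses. The only flux estimate needed follows from an elementary inequality in a sector and one application of the Cauchy--Schwarz inequality. The theorem on which the original justification rests also asserts that every square integrable initial temperature produces a square integrable flux. We show that \emph{this assertion is false} for every kernel in the class, and we prove its sharp replacement.

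\section{Introduction}

The temperature $\theta=\theta(x,t)$ in a slab of a material with memory satisfies
\begin{equation}\label{eq:system}
\theta'(x,t)=\int_0^t N(t-s)\theta_{xx}(x,s)\dd s\,,\qquad 0<x<\pi\,,\quad t>0\,,
\end{equation}
where the prime is the time derivative and $N$ is the \emph{relaxation kernel}. We impose the conditions
\begin{equation}\label{eq:conditions}
\theta(x,0)=\xi(x)\,,\qquad \theta(0,t)=f(t)\,,\qquad \theta(\pi,t)=0\,.
\end{equation}
The data are real, and $*$ denotes convolution in time over $(0,t)$. The heat flux is
\begin{equation}\label{eq:flux}
q=-N*\theta_x\,.
\end{equation}
The problem is to recover $N$ from observations of $q(\pi,t)$. The model kernels are the sums of Abel kernels
\begin{equation}\label{eq:abel}
N(t)=\sum_{m=0}^M \alpha_m t^{-\gamma_m}\,,\qquad \alpha_m>0\,,\quad 0\le\gamma_m<1\,,\quad \max_m\gamma_m>0\,.
\end{equation}
We work in the following larger class. A hat denotes the Laplace transform.

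\medskip
\noindent{\bf\underline{Assumption}:}
\begin{itemize}
\item[\bf a)] $N$ is real, $e^{-\epsilon t}N(t)\in L^1(0,\infty)$ for every $\epsilon>0$, and $\re\hat N(\lambda)\ge0$ for $\re\lambda>0$.
\item[\bf b)] There are $\alpha>0$ and $\gamma\in(0,1)$ such that $\lambda^\gamma\hat N(\lambda)\to\alpha$ as $\re\lambda\to+\infty$, uniformly in $\im\lambda$.
\end{itemize}
Throughout the paper,
\[
\tilde N(t)=\int_0^tN(s)\dd s\,,\qquad
\kappa=\frac{1-\gamma}{1+\gamma}\in(0,1)\,,\qquad
\xi_n=\int_0^\pi\xi(x)\sin nx\dd x\quad(n\ge1)\,,
\]
and $H^1_-(0,T)=\{f\in H^1(0,T):\ f(0)=0\}$.

Avdonin and Pandolfi~\cite{AP} reduce the identification of $N$ to a linear Volterra equation of the first kind. They justify the reduction by their Theorem~4, which makes two statements:
\begin{itemize}
\item[(I)] when $f=0$, the map $\xi\mapsto q(\pi,\cdot)$ is continuous from $L^2(0,\pi)$ to $L^2(0,T)$;
\item[(II)] when $\xi=0$, the map $f\mapsto q(\pi,\cdot)$ is continuous from $H^1_-(0,T)$ to $L^2(0,T)$.
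\end{itemize}
We prove the reduction and statement (II) in full. \emph{We do not prove {\rm(I)} as stated, because it is false.} We prove that it holds with the squared norm $\sum n^\kappa\xi_n^2$ in place of $\sum\xi_n^2$, and that it fails with every exponent smaller than $\kappa$. The corrected statement covers the initial temperature used by the algorithm. These results form Theorem~\ref{thm:main}.

\begin{Remark}{\rm
The Assumption holds in the following cases.
\begin{itemize}
\item It holds for every kernel admitted in~\cite{AP}. There $\hat N$ is positive real and $\int_0^t|N|$ grows at most polynomially, which gives {\bf a)}. Moreover $\lambda^\gamma\hat N(\lambda)=\alpha+O(|\lambda|^{-\sigma})$ in $\re\lambda>0$ with $\sigma>0$, which gives {\bf b)}. The sign condition b3) of~\cite{AP} is not needed.
\item It holds for the kernels~(\ref{eq:abel}), with $\gamma=1-\max\gamma_m$, because their transform is $\sum\alpha_m\Gamma(1-\gamma_m)\lambda^{\gamma_m-1}$.
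\end{itemize}
}\end{Remark}

\section{Comments on the literature}

The algorithm is due to Pandolfi~\cite{P1,P2}, who treated smooth kernels. In that case (I) is true, and it is derived in~\cite{P2} from a Riesz sequence property. For kernels with $\hat N(\lambda)=a^2/\lambda+O(\lambda^{-2})$, Avdonin, Ivanov and Wang~\cite{AIW} recover $N$ from the boundary response by Laplace transform. Abel kernels are outside the scope of these papers.

The closest work is~\cite{AP}; our comments and numbering refer to its arXiv text. There the flux is expanded as $\sum\xi_nh_n(t)$, and the sequence $\{h_n\}$ is shown to be bounded in $L^2(0,T)$. This is done by splitting a frequency integral at a point which depends on $n$, and estimating the two parts through a geometric argument and an auxiliary lemma. Statement (I) is then inferred from boundedness. But boundedness gives convergence of the series only for $\{\xi_n\}\in l^1$, while the algorithm needs $\xi_n=1/n$.

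We keep from~\cite{AP} the sine expansion, the use of the Parseval identity on a vertical line, and the observation that $\lambda/\hat N(\lambda)$ lies in a sector. The simplification comes from two changes.
\begin{itemize}
\item We estimate the whole series at once, by a bound valid for all modes and all frequencies. The integral which remains is computed by scaling.
\item We obtain the deconvolution equation from Duhamel's principle, applied to the solution itself. This avoids the divergent series $\sum\cos nx$ used in~\cite{AP}. A mode by mode form of the same identity is in~\cite[Section~3]{P2}.
\end{itemize}

The tools are classical. The sector inequality is standard for parabolic Volterra equations, see~\cite{Pruss} and~\cite[Lemma~2.3]{HJ}. Our use of the Cauchy--Schwarz inequality is Schur's test, as in the usual proof of Hilbert's inequality~\cite[Ch.~IX]{HLP}. The counterexample adapts the resolvent condition which is necessary for admissibility of an observation operator~\cite{JP}.

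Among related estimates we mention the Carleson measure criteria for diagonal Volterra systems in~\cite{HJPP}. For the fractional diffusion-wave equation, which corresponds to a single Abel kernel, Loreti and Sforza~\cite{LS} bound the normal derivative in $L^2$ when the initial state is in $H^1_0$. We do not use these results.

\section{The identification algorithm}\label{sec:algorithm}

Fix $T>0$. The data come from two experiments on $(0,T)$. We normalize the outputs as in~\cite{AP}.
\begin{enumerate}
\item Take $f=0$ and write $y_\xi(t)=\frac\pi2q(\pi,t)$. This output is recorded for the ramp
\[
\xi_0(x)=\frac{\pi-x}{\pi}\,,\qquad\mbox{for which}\qquad \int_0^\pi\xi_0(x)\sin nx\dd x=\frac1n\,.
\]
\item Take $\xi=0$ and $f\in H^1_-(0,T)$, put $g=f'$, and record $Y^f(t)=\frac\pi2q(\pi,t)$.
\end{enumerate}
We shall prove that both records belong to $L^2(0,T)$ and that
\begin{equation}\label{eq:deconv}
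Y^f=\tfrac12\,g*\tilde N-g*y_{\xi_0}\qquad\mbox{on }(0,T)\,.
\end{equation}
Everything here is known except $\tilde N$. So~(\ref{eq:deconv}) is a \emph{linear deconvolution problem} for $\tilde N$. We add two comments.
\begin{enumerate}
\item Equation~(\ref{eq:deconv}) determines $\tilde N$, hence $N$, on $(0,T)$ provided that $f$ does not vanish identically near $t=0$. For $f(t)=t$ this is explicit: $\tilde N=2(Y^f)'+2y_{\xi_0}$. In general it follows from Titchmarsh's theorem~\cite{Tit}: if $g,h\in L^1(0,T)$ and $g*h=0$ a.e.\ on $(0,T)$, then $g=0$ a.e.\ on $(0,a)$ and $h=0$ a.e.\ on $(0,T-a)$ for some $a\in[0,T]$.
\item In~\cite[(4.7), (4.8)]{AP} the coefficient of $g*\tilde N$ is printed as $-\frac12$, and the function with sine coefficients $1/n$ as $(\pi-x)/2$. We have corrected these two slips, which have no effect on (II).
\end{enumerate}

\section{The solution and the boundary flux}

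As in~\cite{AP,Pruss}, the equation is understood after one integration in time. A \emph{solution} of (\ref{eq:system})--(\ref{eq:conditions}) is a function $\theta\in C([0,T];L^2(0,\pi))$ such that $w=\tilde N*\theta$ belongs to $C([0,T];H^2(0,\pi))$ and
\begin{equation}\label{eq:mild}
\theta=\xi+w_{xx}\,,\qquad w(0,\cdot)=\tilde N*f\,,\qquad w(\pi,\cdot)=0\,.
\end{equation}
Let $z_n$ be the continuous solution on $[0,\infty)$ of the scalar Volterra equation $z_n=1-n^2\tilde N*z_n$. It is of class $C^1$, and
\begin{equation}\label{eq:zn}
z_n'=-n^2N*z_n\,,\qquad z_n(0)=1\,.
\end{equation}
Well-posedness is known~\cite{Pruss,AP}. We include the proof so that the paper is self-contained.

\begin{Theorem}\label{thm:solution}
Let $\xi\in L^2(0,\pi)$, $f\in H^1_-(0,T)$ and $g=f'$. Problem {\rm(\ref{eq:system})--(\ref{eq:conditions})} has the unique solution $\theta_\xi+\theta^f$, where
\begin{equation}\label{eq:solution}
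\theta_\xi=\frac2\pi\Sn\xi_nz_n(t)\sin nx\,,\qquad
\theta^f=g*(\xi_0-\theta_{\xi_0})\,.
\end{equation}
Moreover $|z_n(t)|\le1$ for all $n$ and all $t\ge0$.
\end{Theorem}

\Proof
Fix $t$, and let $u=z_n$ on $(0,t)$ and $u=0$ elsewhere. By~(\ref{eq:zn}), the Parseval identity and Assumption {\bf a)},
\[
\frac{1-z_n(t)^2}{2n^2}=\int_0^t u\,(N*u)\dd s
=\lim_{\epsilon\to0^+}\frac1{2\pi}\int_{\mathbb R}\re\hat N(\epsilon+i\omega)\,|\hat u(\epsilon+i\omega)|^2\dd\omega\ge0\,.
\]
So $|z_n|\le1$. Hence the series for $\theta_\xi$ converges in $C([0,T];L^2(0,\pi))$, and
\begin{equation}\label{eq:wxi}
w_\xi:=\tilde N*\theta_\xi=\frac2\pi\Sn\xi_n\frac{1-z_n(t)}{n^2}\sin nx
\end{equation}
converges in $C([0,T];H^2(0,\pi))$. Term by term, we see that~(\ref{eq:mild}) holds with data $(\xi,0)$. Next, since $1*g=f$,
\begin{equation}\label{eq:wf}
w^f:=\tilde N*\theta^f=(\tilde N*f)\,\xi_0-g*w_{\xi_0}\,.
\end{equation}
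This function has the boundary values $\tilde N*f$ and $0$. As $\xi_0$ is affine, $w^f_{xx}=-g*(\theta_{\xi_0}-\xi_0)=\theta^f$. Thus~(\ref{eq:mild}) holds with data $(0,f)$.

Finally, the sine coefficients of a solution with zero data satisfy $\theta_n=-n^2\tilde N*\theta_n$. They vanish by Gronwall's inequality.\EndProof

\subsection{The flux at $x=\pi$}

The law~(\ref{eq:flux}), integrated in time, reads $\int_0^tq\dd s=-w_x$. Accordingly, the output $\frac\pi2q(\pi,\cdot)$ is the derivative, in the sense of distributions, of
\[
Q(t)=-\frac\pi2\,w_x(\pi,t)\,.
\]
The function $Q$ is continuous and $Q(0)=0$. Formulas~(\ref{eq:wxi}) and~(\ref{eq:wf}) give, for the two experiments,
\begin{equation}\label{eq:Q}
Q_\xi=\Sn(-1)^n\frac{\xi_n}{n}\,(z_n-1)\,,\qquad
Q^f=\tfrac12\,\tilde N*f-g*Q_{\xi_0}\,.
\end{equation}
Since $\sum|\xi_n|/n<\infty$, the series converges uniformly on $[0,\infty)$, and $Q_\xi$ is bounded there. Therefore, for every $\xi\in L^2(0,\pi)$,
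\begin{equation}\label{eq:y}
y_\xi=Q_\xi'=\Sn(-1)^n\frac{\xi_n}{n}\,z_n'
\end{equation}
in the sense of distributions. This is the series which defines $y_\xi$ in~\cite[(4.6)]{AP}. It remains to see when the outputs are square integrable.

\section{Appendix: justification of the algorithm}

Below, $c$ and $C$ are positive constants which depend only on $N$ and $T$ and may change from line to line.

\begin{Theorem}\label{thm:main}
Let $N$ satisfy the Assumption and let $T>0$.
\begin{enumerate}
\item If $\sum n^\kappa\xi_n^2<\infty$, then the series~{\rm(\ref{eq:y})} converges in $L^2(0,T)$ and
\begin{equation}\label{eq:main}
\|y_\xi\|^2_{L^2(0,T)}\le C\Sn n^\kappa\xi_n^2\,.
\end{equation}
\item We have $y_{\xi_0}\in L^2(0,T)$, and~{\rm(\ref{eq:deconv})} holds for every $f\in H^1_-(0,T)$. The linear map $f\mapsto Y^f$ is continuous from $H^1_-(0,T)$ to $C([0,T])$, hence to $L^2(0,T)$.
\item There is $\eta\in L^2(0,\pi)$ such that $\sum n^s\eta_n^2<\infty$ for every $s<\kappa$, but $y_\eta\notin L^2(0,T)$.
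\end{enumerate}
\end{Theorem}

We first deduce statement~2 from statement~1. Since $\kappa<1$, we have $\sum n^{\kappa-2}<\infty$. So $y_{\xi_0}\in L^2(0,T)$ and $Q_{\xi_0}=1*y_{\xi_0}$. The second formula in~(\ref{eq:Q}) becomes
\[
Q^f=1*g*K\,,\qquad K=\tfrac12\tilde N-y_{\xi_0}\in L^2(0,T)\,.
\]
Hence $Y^f=g*K$, which is~(\ref{eq:deconv}). The convolution of two functions of $L^2(0,T)$ is continuous, and $|Y^f(t)|\le\|K\|_{L^2}\|f'\|_{L^2}$.\EndProof

\noindent{\bf\underline{Proof of statement 1}.}
It suffices to prove~(\ref{eq:main}) when finitely many $\xi_n$ are nonzero. Indeed, in the general case the partial sums of~(\ref{eq:y}) then form a Cauchy sequence in $L^2(0,T)$, and we know that they converge to $y_\xi$ as distributions.

Put
\[
\zeta=\zeta(\lambda)=\frac{\lambda}{\hat N(\lambda)}=\frac{\lambda^{1+\gamma}}{\lambda^\gamma\hat N(\lambda)}
\]
and fix $\phi$ with $(1+\gamma)\pi/2<\phi<\pi$. By Assumption {\bf b)} there is $\beta>0$ such that $\psi=\arg\zeta$ satisfies $|\psi|\le\phi$, and $|\zeta|\ge|\lambda|^{1+\gamma}/(2\alpha)$, whenever $\re\lambda\ge\beta$. For these $\lambda$ and every $n$,
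\begin{equation}\label{eq:sector}
|n^2+\zeta|\ge\re\big(e^{-i\psi/2}(n^2+\zeta)\big)=(n^2+|\zeta|)\cos\frac\psi2\ge c\,\big(n^2+|\lambda|^{1+\gamma}\big)\,.
\end{equation}
By~(\ref{eq:zn}), the bound $|z_n|\le1$ and Young's inequality, $e^{-\beta t}z_n'$ belongs to $L^1(0,\infty)\cap L^2(0,\infty)$. Transforming~(\ref{eq:zn}) we find
\begin{equation}\label{eq:transform}
\widehat{z_n'}(\lambda)=\lambda\hat z_n(\lambda)-1=-\frac{n^2}{n^2+\zeta}\,,\qquad\re\lambda\ge\beta\,.
\end{equation}

Now let $\lambda=\beta+i\omega$ with $\omega\ne0$, and let $r=|\omega|^{(1+\gamma)/2}$. We use~(\ref{eq:sector}) and~(\ref{eq:transform}), and then the Cauchy--Schwarz inequality with $\sum_{n\ge1}(n^2+r^2)^{-1}\le\pi/(2r)$:
\begin{equation}\label{eq:CS}
|\hat y_\xi(\beta+i\omega)|^2\le C\left(\Sn\frac{n|\xi_n|}{n^2+r^2}\right)^2\le\frac Cr\Sn\frac{n^2\xi_n^2}{n^2+r^2}\,.
\end{equation}
Since $|\omega|=r^{1+\kappa}$, the Parseval identity and the substitution $r=nu$ give
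\begin{align*}
\int_0^Ty_\xi^2\dd t&\le\frac{e^{2\beta T}}{2\pi}\int_{\mathbb R}|\hat y_\xi(\beta+i\omega)|^2\dd\omega
\le C\Sn\xi_n^2\int_0^\infty\frac{n^2r^{\kappa-1}}{n^2+r^2}\dd r\\
&=C\left(\int_0^\infty\frac{u^{\kappa-1}}{1+u^2}\dd u\right)\Sn n^\kappa\xi_n^2\,.
\end{align*}
The last integral is finite because $0<\kappa<1$.\EndProof

At this point the algorithm and statement (II) are completely proved. The next argument shows that (I) is false and that the exponent $\kappa$ is optimal.

\medskip
\noindent{\bf\underline{Proof of statement 3}.}
Let $p=1/(1+\gamma)=(1+\kappa)/2$, and define $\eta$ by its sine coefficients
\[
\eta_n=(-1)^{n+1}n^{-p}\,.
\]
Then $\sum n^s\eta_n^2=\sum n^{s-\kappa-1}$ is finite for every $s<\kappa$, in particular for $s=0$.

Let $\lambda$ be real and large, and let $r=\lambda^{(1+\gamma)/2}\ge1$. By Assumption {\bf b)}, $0<\zeta(\lambda)\le Cr^2$. The uniformly convergent series in~(\ref{eq:Q}) can be transformed term by term, and~(\ref{eq:transform}) gives
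\begin{equation}\label{eq:lower}
\lambda\hat Q_\eta(\lambda)=\Sn\frac{n^{1-p}}{n^2+\zeta(\lambda)}\ge c\sum_{n\ge r}n^{-1-p}\ge c\,r^{-p}=c\,\lambda^{-1/2}\,.
\end{equation}
Suppose that $y_\eta\in L^2(0,T)$. Then $|Q_\eta(t)|\le\sqrt t\,\|y_\eta\|_{L^2(0,t)}$ for $t\le T$. So $h(t)=Q_\eta(t)/\sqrt t$ tends to $0$ as $t\to0^+$. Since $Q_\eta$ is bounded, $h$ is also bounded on $(0,\infty)$. By dominated convergence,
\[
\lambda^{3/2}\hat Q_\eta(\lambda)=\int_0^\infty e^{-\tau}\sqrt\tau\;h(\tau/\lambda)\dd\tau\to0\qquad\mbox{as }\lambda\to+\infty\,.
\]
This contradicts~(\ref{eq:lower}).\EndProof

\begin{Remark}{\rm
The first inequality in~(\ref{eq:CS}) has two further consequences, which the algorithm does not need.
\begin{itemize}
\item Applied to a single mode, it gives
\[
\left\|\frac{z_n'}{n}\right\|^2_{L^2(0,T)}\le C\int_0^\infty\frac{n^2r^\kappa}{(n^2+r^2)^2}\dd r\le Cn^{\kappa-1}\,.
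\]
So the sequence whose boundedness occupies the Appendix of~\cite{AP} in fact tends to zero.
\item Statement (I) holds for all $\xi\in L^2(0,\pi)$ after a fractional integration of the output. Let $J$ be the convolution with $t^{\rho-1}/\Gamma(\rho)$, where $\rho=(1-\gamma)/4$. It multiplies Laplace transforms by $\lambda^{-\rho}$, and $|\beta+i\omega|^{-2\rho}\le r^{-\kappa}$. For finite sums we get
\begin{align*}
\|Jy_\xi\|^2_{L^2(0,T)}&\le C\int_0^\infty\left(\Sn\frac{n|\xi_n|}{n^2+r^2}\right)^2\dd r\\
&=\frac{C\pi}2\sum_{m,n\ge1}\frac{|\xi_m\xi_n|}{m+n}\le\frac{C\pi^2}{2}\Sn\xi_n^2\,,
\end{align*}
where the last step is Hilbert's inequality~\cite[Ch.~IX]{HLP}. By density, the bound holds for every $\xi\in L^2(0,\pi)$, with $Jy_\xi=(JQ_\xi)'$.
\end{itemize}
}\end{Remark}

\end{document}
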